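# Short Parity Constraints with Few Auxiliary Variables for Hashing-Based Discrete Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based algorithms estimate partition functions and model counts by optimizing under random parity (XOR) constraints. Solvers prefer short constraints, and long ones are routinely cut into pieces using auxiliary variables. We determine how many auxiliary variables are needed. For $n$ binary variables and any $3\le k\le n$, we construct hash families described by XORs of length at most $k$ and $O((n/k)\log k)$ auxiliary variables. On every set, their relative variance is bounded as for pairwise independent hashing, up to inverse polynomial terms. Hence XORs of constant length and $\varepsilon n$ extra variables suffice for constant-factor discrete integration with $O(n\log n)$ MAP queries. For $k=o(n/\log n)$ the bound is optimal: any black-box algorithm, however adaptive, that uses XORs of length $k$ and a sufficiently small multiple of $(n/k)\log k$ auxiliary variables needs $2^{\Omega(n/k)}$ queries. We also determine the dependence on the size of the set being counted. For sets with at least $2^{\alpha n}$ elements, where $\alpha<1/2$ is fixed and $k$ is at most a small multiple of $\log n$, the required fraction of auxiliary variables decays exponentially in $k$.

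## 1. Introduction

Computing a partition function or counting the models of a formula requires a sum over exponentially many configurations. Random hashing reduces approximate summation to optimization (Stockmeyer, 1983; Valiant & Vazirani, 1986), and this reduction underlies several algorithms with accuracy guarantees (Gomes et al., 2006; Chakraborty et al., 2013; Ermon et al., 2013). They add $m$ random parity constraints to a model with $n$ variables, for various $m$, and pass the result to a solver. In the standard construction each constraint involves about $n/2$ variables, which is often the main obstacle to solving the query.

Ermon et al. (2014) showed that sparser constraints can keep the guarantees, because it is enough to control collisions on average over a set. This approach has known limits. Logarithmic length is needed when $m$ is proportional to $n$ (Zhao et al., 2016; see also Meel & Akshay, 2020), and much longer constraints are needed when $m$ is small (Bogdanov & Guo, 2013). Constraints of constant length $k$ can be used at the price of more queries (Achlioptas & Theodoropoulos, 2017). The general reductions of Calabro et al. (2003) and Dell & Lapinskas (2018) pay a factor $2^{O(n\log^2k/k)}$.

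The alternative is to introduce auxiliary variables, as is done whenever a long XOR is translated into clauses. Cutting the known sparse families into pieces of constant length takes a superlinear number of them. Linear-size hashing circuits take $O(n)$ (Ishai et al., 2008; Druk & Ishai, 2014; see also Brehm et al., 2026). In both cases the solver faces a model several times larger than the original. We ask whether short constraints, few queries and an almost unchanged number of variables can be had together.

We show that they can, and we find the optimal tradeoff (Table 1). Our hash matrix is a sparse matrix plus a low-rank correction, and only the correction needs auxiliary variables. With constraints of length $k$ it uses $O((n/k)\log k)$ of them, for every $m$. The WISH algorithm for discrete integration keeps its constant-factor guarantee and its number of queries. For fixed $k$, approximate counting and witness isolation for $k$-CNF formulas reduce in polynomial time to $k$-CNF formulas with $n+O((n/k)\log k)$ variables.

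For $k=o(n/\log n)$ we prove a matching lower bound. It applies to every algorithm that accesses the model through parity-constrained MAP queries, regardless of how the constraints are chosen or the answers are combined. For constant $k$ it extends to balanced systems of nonlinear constraints. The upper and lower bounds both follow from finer ones that depend on $m$. The most expensive level is $m\approx(n/k)\log k$, and beyond it the cost falls exponentially.

*Table 1. Worst-case cost of constant-factor counting with parity constraints of length at most $k$.*

| Construction | Auxiliary variables | Queries |
|---|---|---|
| Dense constraints, cut into pieces | $O(n^2/k)$ | polynomial |
| Density of Bogdanov & Guo (2013), cut into pieces | $O((n/k)\log^2 n)$ | polynomial |
| Ishai et al. (2008); Druk & Ishai (2014) | $O(n)$ | polynomial |
| Dell & Lapinskas (2018) | none | $2^{O(n\log^2k/k)}$ |
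| This paper | $O((n/k)\log k)$ | polynomial |
| This paper, lower bound for $k=o(n/\log n)$ | $o((n/k)\log k)$ | $2^{\Omega(n/k)}$ |

The closest earlier work is that of Bogdanov & Guo (2013). Their weak extractor smooths a sparse hash by adding a sparse encoding of *fresh random bits*, in the spirit of Applebaum et al. (2006). We use the same smoothing step, but compute those bits from the input with few gates. From their lower bound we take the use of randomly shifted noise, the separate treatment of frequently occurring variables, and a tail bound for the remaining ones. Their bound concerns hash functions without auxiliary variables and $m\ge n^{0.99}$, whereas ours must handle auxiliary variables and adaptive algorithms. There are also precedents in coding theory. The bias of short checks was exploited by Gallager (1963), punctured bits are known to allow bounded-degree codes to reach capacity (Pfister et al., 2005; Hsu & Anastasopoulos, 2010), and sparse-plus-low-rank matrices can generate good codes (Dvir, 2016).

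## 2. Preliminaries

Vectors and matrices are over $\mathbb F_2$, $|v|$ is the Hamming weight of $v$, logarithms are in base 2, and $H_2$ is the binary entropy function. Throughout, $n\ge4$ and $3\le k\le n$.

A random $m\times n$ matrix $A$ defines the hash function $h(x)=Ax+b$, where $b$ is uniform and independent of $A$. For $S\subseteq\{0,1\}^n$ we write
$$X=|\{x\in S: Ax=b\}|,\qquad \mu=\mathrm E[X]=|S|/2^m .$$

### 2.1. Parity Constraints with Auxiliary Variables

**Definition 1.** A *$(k,a)$-system* is a set of parity constraints on $x\in\{0,1\}^n$ and at most $a$ auxiliary bits $z$, each constraint involving at most $k$ variables. Its *feasible set* $Q$ consists of those $x$ that extend to a solution $(x,z)$.

Given a weight function $\omega:\{0,1\}^n\to\mathbb R_{\ge0}$, the goal is to estimate $Z=\sum_x\omega(x)$. A *$(k,a)$-query* submits a $(k,a)$-system and receives $\max_{x\in Q}\omega(x)$ together with the lexicographically first maximizer. The value is $0$ if $Q$ is empty.

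Our constructions use systems of a special form.

**Definition 2.** A *$(k,a)$-encoding* of $A$ is a sequence of at most $a$ auxiliary variables, each defined as a sum of at most $k-1$ inputs or earlier auxiliary variables, such that every coordinate of $Ax$ is a sum of at most $k$ variables.

An encoding turns $Ax=b$ into a $(k,a)$-system in which each feasible $x$ has exactly one extension. By chaining, any sum of $j$ variables can be stored in an auxiliary variable using at most $1+j/(k-2)\le1+3j/k$ auxiliary variables in total.

### 2.2. The Scale of a Hashing Problem

For $\log n\le m\le n$, define
$$\Lambda=\log\frac{2n}{m},\qquad r=\frac m\Lambda,\qquad s=\frac{kr}{n},\qquad \Phi(s)=\frac{2^{-s}}{s\log(2+1/s)} .$$
Up to a constant factor, $r$ is the radius of a Hamming ball with $2^m$ points. Thus $s$ measures how many of the variables in one constraint change when we move within such a ball. The function $s\log(2+1/s)$ is increasing and at most $s+1$. Hence $\Phi$ is decreasing and $\Phi(s)\ge4^{-s}/2$.

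Let $L(x)=x\log(en/x)$, with $L(0)=0$. This function is increasing and concave on $[0,n]$, and at most $2^{L(x)}$ vectors have weight at most $x$. We have $\Lambda\ge1$, $r\ge1$ and $2n/r=\Lambda2^\Lambda$. It follows that
$$\Lambda\le\log\frac{2n}r\le2\Lambda,\qquad \frac{km}{n}=s\Lambda\le k,\qquad L(r)\ge m,\qquad L\Big(\frac r{128}\Big)\le\frac m8 . \tag{1}$$

Besides textbook inequalities, we use two published results.

**Proposition 1** (Druk & Ishai, 2014, building on Ishai et al., 2008). *For all $\ell,\ell'\ge1$ one can sample in polynomial time a circuit of $O(\ell+\ell')$ two-input XOR gates computing a linear map $U:\mathbb F_2^{\ell}\to\mathbb F_2^{\ell'}$, such that $Uv$ is uniform for every fixed $v\ne0$.*

These are their linear uniform-output families. Arbitrary dimensions are obtained by padding the input and truncating the output.

**Proposition 2** (Gavinsky et al., 2015). *Let $Y_1,\dots,Y_N$ be $\{0,1\}$-valued functions of independent random variables, each of which affects at most $\Delta$ of the $Y_i$. If $\mathrm E[Y_i]\le\theta<\theta'<1$ for all $i$, then*
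$$\Pr\Big[\sum_iY_i\ge\theta'N\Big]\le\exp\Big(-\frac{(\theta'-\theta)^2}{2\theta'}\cdot\frac N\Delta\Big).$$

Their exponent contains the binary relative entropy of $\theta'$ with respect to $\theta$, which is at least $(\theta'-\theta)^2/(2\theta')$.

## 3. Nearly Universal Hashing

For a random matrix $A$, let $p_A(v)=\max_y\Pr[Av=y]$. Adding an independent vector cannot increase the largest point probability. So for independent $A$ and $A'$,
$$p_{A+A'}(v)\le\min\{p_A(v),p_{A'}(v)\}. \tag{2}$$

Pairwise independence means that $p_A(v)=2^{-m}$ for all $v\neq0$. We allow exceptions, provided that their total contribution is small.

**Definition 3.** A random $m\times n$ matrix $A$ is *$\delta$-NU (Nearly Universal)* if
$$\sum_{v\ne0}\max\{0,\;p_A(v)-(1+\delta)2^{-m}\}\le\delta .$$

**Proposition 3.** *If $A$ is $\delta$-NU, then for every $S\subseteq\{0,1\}^n$,*
$$\mathrm E[X(X-1)]\le(1+\delta)\mu^2+\delta\mu,\qquad \mathrm{Var}[X]\le(1+\delta)\mu+\delta\mu^2 .$$

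*Proof.* For $x\neq x'$ and any $y,y'$, we have $\Pr[h(x)=y,\,h(x')=y']\le2^{-m}p_A(x+x')$. For fixed $x$ the vectors $x+x'$ are distinct. The sum over ordered pairs of distinct points of $S$ is therefore at most
$$2^{-m}|S|\big((|S|-1)(1+\delta)2^{-m}+\delta\big).$$
Taking $y=y'=0$ gives both bounds. □

For comparison, pairwise independence gives $\mathrm{Var}[X]\le\mu$. The same calculation shows that the family is $(\epsilon,i)$-Average Universal in the sense of Ermon et al. (2014), with $\epsilon=(1+2\delta)2^{-m}$, for all $i>2^m$.

## 4. Hashing with Short Parity Constraints

The following theorem is our main construction.

**Theorem 1.** *For every integer $c\ge1$ there is a constant $C$ such that, for all $3\le k\le n$ and $\log n\le m\le n$, one can sample in polynomial time an $n^{-c}$-NU matrix $A\in\mathbb F_2^{m\times n}$ together with a $(k,a)$-encoding, where*
$$a\le C\big(m\,\Phi(s/C)+\log n\big).$$

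**Corollary 1.** *The same holds for every $1\le m\le n$ with $a=O((n/k)\log k)$. The implied constant depends only on $c$.*

*Proof.* By (1), $\Lambda\le\log(2k/s)\le\log(2k)+\log(2+C/s)$. Hence
$$m\,\Phi(s/C)\le\frac{Cn}{k}\cdot\frac{\Lambda}{\log(2+C/s)}\le\frac{Cn}k\log(4k).$$
Also $\log n\le(n/k)\log k$, since $x/\log x$ is increasing for $x\ge3$. For $m<\log n$, keep $m$ rows of an $n^{-c-1}$-NU matrix with $\lceil\log n\rceil$ rows. This multiplies each $p_A(v)$ by at most $2^{\lceil\log n\rceil-m}\le n$, so the result is $n^{-c}$-NU. □

To prove Theorem 1, put $\kappa=c+3$. Fix a constant $s_0\ge1$ such that every $s>s_0$ satisfies
$$s\ge400\kappa(3+\log s),\qquad e^{-s/(512\kappa)}\le1/4 . \tag{3}$$
We treat $s\le s_0$ and $s>s_0$ separately, after a lemma used in both cases. Implied constants in this section depend only on $c$.

### 4.1. Sparse Sketches

A *layer* is an $R\times n$ matrix with exactly one 1 in each column. In a *free* layer, the positions of the ones are independent and uniform. A *regular* layer, defined for $R\le n$, is a uniformly random column permutation of a fixed layer whose rows have weight at most $\lceil n/R\rceil$. Regular layers are the building block of Gallager's (1963) ensemble.

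For integers $R$ and $1\le\rho\le\min\{n,R/64\}$, a free or regular *$(\rho,R)$-sketch* is a stack of $d$ independent layers of that type, where
$$d=\Big\lceil2\kappa\max\Big\{1,\frac{\log(en/\rho)}{\log(R/(32\rho))}\Big\}\Big\rceil .$$
In particular, $d\le3\kappa\log(en/\rho)$ when $R=64\rho$.

**Lemma 1.** *A $(\rho,R)$-sketch $G$ of either type satisfies $\sum_{1\le|v|\le\rho}p_G(v)\le n^{2-\kappa}$. A free sketch also satisfies $p_G(v)\le2^{-\kappa L(\rho)}$ for all $|v|\ge\rho$.*

*Proof.* Let $1\le|v|=w\le\rho$. Consider one layer and a target vector $y$, which we may assume has weight at most $w$. Reveal the columns in the support of $v$ one at a time. Each lands in any given row with conditional probability at most $4/R$. For a regular layer this holds because $\lceil n/R\rceil/(n-w)\le4/R$.

Call a step a *repeat* if it lands in the support of $y$ or in a row used earlier. Each step is a repeat with conditional probability at most $8w/R$. If the columns sum to $y$, every row used outside the support of $y$ is used at least twice. At least $w/2$ steps are then repeats, which has probability at most $2^w(8w/R)^{w/2}=(32w/R)^{w/2}$.

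By the choice of $d$,
$$(32w/R)^{d/2}=(32\rho/R)^{d/2}(w/\rho)^{d/2}\le\big(w/(en)\big)^\kappa .$$
Independence of the layers gives $p_G(v)\le2^{-\kappa L(w)}$. The sum in the statement is thus at most $\sum_{w=1}^\rho2^{-(\kappa-1)L(w)}\le n\cdot n^{1-\kappa}$.

If $|v|\ge\rho$, write $v=v'+v''$ with disjoint supports and $|v'|=\rho$. In a free sketch $Gv'$ and $Gv''$ are independent, so $p_G(v)\le p_G(v')$. □

### 4.2. Few Constraints

*Proof of Theorem 1 for $s\le s_0$.* In this range we can afford to store a sketch of $x$ and hash it densely. Let $\rho=\lceil r\rceil$ and $R=\lceil64\rho(1+1/s)\rceil$. Let $G$ be a free $(\rho,R)$-sketch, and set
$$A=UG,$$
where $U$ is an independent map from Proposition 1 with $m$ outputs.

We have $p_A(v)\le2^{-m}+p_G(v)$. For $|v|>\rho$, Lemma 1, (1) and $m\ge\log n$ give $p_G(v)\le2^{-\kappa m}\le n^{1-\kappa}2^{-m}$. The remaining terms $p_G(v)$ sum to at most $n^{2-\kappa}$. So $A$ is $n^{-c}$-NU.

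It remains to count variables. Since $r\le s_0n/k$, we have $R=O(n/k)$. By (1), both $\log(en/\rho)$ and $\log(2+1/s)$ are at most $3\Lambda$, so $d=O(\Lambda/\log(2+1/s))$. The matrix $G$ has $Rd$ rows and $nd$ ones, so storing $Gx$ takes at most $Rd+3nd/k$ auxiliary variables. Applying $U$ takes $O(Rd+m)$ more. As $n\Lambda/k=m/s$, the total is
$$O\Big(\frac{m}{s\log(2+1/s)}+m\Big)=O(m\,\Phi(s)),$$
where the last step uses $s\le s_0$. □

### 4.3. Many Constraints

When $s$ is large, the allowed number of auxiliary variables is far below $m$. Most of the hashing must then be done by short constraints on $x$ itself. We take
$$A=M+G+BUF,$$
with five independent factors and summands. The sparse matrix $M$ does most of the hashing, and $G$ separates very close pairs of points. For distant pairs, the correction $BUF$ removes the bias left by $M$.

*Proof of Theorem 1 for $s>s_0$.* By (1), $\log(ek)=\log s+\log(en/r)\le(3+\log s)\Lambda$. Together with (3), this gives
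$$\frac{km}n\ge400\kappa\log(ek),\qquad m\ge400\kappa L(n/k)\ge400\kappa\log n,\qquad k\ge s\ge1200\kappa . \tag{4}$$

**Construction.** A *short row* is the sum of $\lfloor k/3\rfloor$ independent vectors, each equal to $0$ with probability $1/2$ and otherwise a uniformly random unit vector. This is a variant of the rows of Calabro et al. (2003). For a short row $g$,
$$\beta(v):=\mathrm E[(-1)^{g\cdot v}]=(1-|v|/n)^{\lfloor k/3\rfloor}\in\big[0,\;e^{-k|v|/(4n)}\big].$$
Put
$$\lambda=\big\lceil2m\,e^{-s/(512\kappa)}+\kappa\log n\big\rceil .$$
By (3) and (4), $L(1)\le\lambda\le m$. Let $\rho$ be the least positive integer with $L(\rho)\ge\lambda$. Then $\rho\le n$, and concavity gives $L(\rho)\le L(\rho-1)+L(1)\le2\lambda$. The five matrices are as follows.

- $M$ consists of $m$ independent short rows.
- $G$ is a regular $(\rho_0,64\rho_0)$-sketch with $\rho_0=\lceil n/k\rceil$. By (4), $64\rho_0\le n$, and $G$ has at most $384\kappa(n/k)\log(ek)\le m$ rows. We pad it to $m$ rows with zeros.
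- $F$ consists of $2\lambda$ independent short rows.
- $B^{\mathsf T}$ consists of the first $m$ columns of a free $(\rho,64\rho)$-sketch. Thus $B$ is $m\times\ell$, where $\ell\le192\kappa L(\rho)=O(\lambda)$.
- $U:\mathbb F_2^{2\lambda}\to\mathbb F_2^\ell$ is given by Proposition 1.

**Encoding.** We store $Fx$ and the gates computing $z=UFx$. This takes $O(\lambda)$ auxiliary variables, which is within the claimed bound because $\Phi(s/C)\ge4^{-s/C}/2$.

Now $Ax=Mx+Gx+Bz$. Rows of $M$ have weight at most $k/3$, and rows of $G$ have weight at most $\lceil k/64\rceil\le k/3$. Rows of $B$ have weight at most $3\kappa t$, where $t=\log(en/\rho)$. From $\lambda\le L(\rho)=en\,t2^{-t}\le2en\,2^{-t/2}$ we get
$$t\le2\log(2en/\lambda)\le3\Lambda+\frac{3s}{512\kappa}.$$
Since $s\Lambda\le k$, it follows that $3\kappa t\le k(9\kappa/s+9/512)\le k/3$. Each coordinate of $Ax$ is therefore a sum of at most $k$ variables.

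**Vectors of weight at most $r/128$.** We show that their values $p_A(v)$ sum to at most $n^{-c}$. By (2) and Lemma 1 applied to $G$, those of weight between $1$ and $\rho_0$ contribute at most $n^{2-\kappa}$.

For a vector of weight $w>\rho_0$ we use $M$ instead. Since $1-e^{-x}\ge\min\{1,x\}/2$,
$$p_A(v)\le\Big(\frac{1+\beta(v)}2\Big)^m\le\exp\Big(-\frac m4\min\Big\{1,\frac{kw}{4n}\Big\}\Big)\le e^{-m/4}+2^{-25\kappa L(w)} .$$
The last step uses (4) and $en/w\le ek$. By (1), there are at most $2^{m/8}$ vectors of weight at most $r/128$. The total is therefore at most
$$n^{2-\kappa}+2^{-m/8}+n^{1-24\kappa}\le n^{-c}.$$

**Vectors of weight greater than $r/128$.** Here $\beta=\beta(v)\le e^{-s/512}\le1/4$. Consequently
$$(1+\beta)^m\le2^\lambda n^{-\kappa},\qquad\Pr[Fv=0]\le(5/8)^{2\lambda}\le2^{-\lambda}. \tag{5}$$
Fix $y$, condition on $G$, and let $y'=y+Gv$. By (5),
$$\Pr[Fv=0,\ Av=y]=\Pr[Fv=0]\,\Pr[Mv=y']\le2^{-m}n^{-\kappa}.$$
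Given $Fv\ne0$, the vector $\zeta=UFv$ is uniform and independent of $M$ and $B$. For $u\in\mathbb F_2^m$ we then have $\mathrm E[(-1)^{u\cdot Mv}]=\beta^{|u|}$ and $\mathrm E[(-1)^{u\cdot B\zeta}]=\Pr[B^{\mathsf T}u=0]$. Fourier inversion gives
$$\Pr[Mv+B\zeta=y']\le2^{-m}\sum_u\beta^{|u|}\Pr[B^{\mathsf T}u=0]\le2^{-m}\big(1+n^{2-\kappa}+2^{-\lambda}(1+\beta)^m\big).$$
The three terms come from $u=0$, from $1\le|u|\le\rho$, and from $|u|>\rho$, with Lemma 1 applied to the last two ranges. Using (5) again,
$$p_A(v)\le2^{-m}(1+n^{2-\kappa}+2n^{-\kappa})\le(1+n^{-c})2^{-m}.$$
These vectors contribute nothing to the sum in Definition 3, so $A$ is $n^{-c}$-NU. □

## 5. WISH With Short Parity Constraints

Algorithm 1 is the WISH algorithm of Ermon et al. (2013) with its hash family replaced by ours.

> **Algorithm 1** SHORT-WISH$(\omega,n,k,\eta)$
>
> 1. Let $T$ be the least odd integer with $T\ge18\ln(2n/\eta)$, and let $W_0=\max_x\omega(x)$.
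> 2. For $i=1,\dots,n$, repeat the following $T$ times and let $W_i$ be the median of the values obtained.
>    - Sample an $n^{-2}$-NU matrix $A$ with $i$ rows using Corollary 1, and a uniform $b$.
>    - Maximize $\omega(x)$ subject to the encoding of $Ax=b$.
> 3. Return $\hat Z=W_0+\sum_{i=1}^n2^{i-1}W_i$.

**Theorem 2.** *For any $3\le k\le n$ and $0<\eta<1$, Algorithm 1 makes $O(n\log(n/\eta))$ queries, each with constraints of length at most $k$ and $O((n/k)\log k)$ auxiliary variables. With probability at least $1-\eta$, it returns $\hat Z\in[Z/8,\,4Z]$.*

*Proof.* We follow the quantile argument of Ermon et al. (2013). For $0\le j\le n$, let $g_j$ be the $2^j$-th largest weight. Set $g_j=g_0$ for $j<0$ and $g_j=0$ for $j>n$.

Consider one query at level $i$. Fewer than $2^{i-2}$ points have weight above $g_{i-2}$, so the value exceeds $g_{i-2}$ with probability at most $1/4$. If $i+2\le n$, apply Proposition 3 and Chebyshev's inequality to the $2^{i+2}$ heaviest points, with $\mu=4$ and $\delta\le1/16$. The value is below $g_{i+2}$ with probability at most $(1+\delta)/4+\delta<1/3$.

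By Hoeffding's inequality, $g_{i+2}\le W_i\le g_{i-2}$ for all $i$, except with probability $2ne^{-T/18}\le\eta$. Grouping points by rank gives
$$g_0+\sum_{j=1}^n2^{j-1}g_j\le Z\le\sum_{j=0}^n2^jg_j .$$
Substituting the bounds on $W_i$ shows that $\hat Z$ is at most 4 times the left side and at least $1/8$ of the right side. □

### 5.1. Model Counting for SAT

A parity constraint of length $k$ can be written as $2^{k-1}$ clauses of width $k$. Our families therefore preserve clause width.

**Theorem 3.** *Fix $k\ge3$ and $c'>0$, and let $\varphi$ be a $k$-CNF formula on $n$ variables.*

*(a) For $n^{-c'}\le\varepsilon\le1$, the number of models of $\varphi$ can be estimated within relative error $\varepsilon$, with probability at least $2/3$, in polynomial time with a $k$-SAT oracle.*

*(b) In randomized polynomial time one can produce a $k$-CNF formula that is unsatisfiable if $\varphi$ is, and otherwise has exactly one model with probability $\Omega(1/n)$.*

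*All formulas produced have $n+O((n/k)\log k)$ variables, where the implied constant depends only on $c'$.*

*Proof.* (a) Let $K=\lceil200/\varepsilon^2\rceil$, and use Corollary 1 with $\delta\le\varepsilon^2/(100n)$. For $i=0,1,\dots,n$, add a hash with $i$ rows, and let $X_i$ be the number of surviving models, with mean $\mu_i$. Compute $\min\{X_i,K\}$ by branching on variables with the oracle. Return $2^iX_i$ for the first $i$ with $X_i<K$.

If $\mu_0<K$, the answer is exact. Otherwise we apply Proposition 3 and Chebyshev's inequality. The probability of stopping at a level with $\mu_i\ge2K$ is at most
$$\sum_{i\ge1:\,\mu_i\ge2K}(8/\mu_i+4\delta)\le8/K+4n\delta .$$
At most three levels have $K/4\le\mu_i<2K$. Each of them satisfies $|X_i-\mu_i|\le\varepsilon\mu_i$ except with probability $(8/K+\delta)/\varepsilon^2$. The last has $\mu_i<K/2$, so the procedure stops there at the latest. The failure probabilities sum to less than $1/3$.

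(b) Add a variable fixed to $0$, so that at most half of all assignments are models. Choose the number of rows uniformly from $\{1,\dots,n+1\}$, and take $\delta\le1/16$. If $\varphi$ is satisfiable, one choice gives $1/4<\mu\le1/2$. For that choice,
$$\Pr[X=1]\ge\mu-\mathrm E[X(X-1)]\ge\mu\big(1-\delta-(1+\delta)\mu\big)\ge1/10 .$$
The auxiliary variables are determined by $x$, so the model of the new formula is unique. □

## 6. Lower Bounds for Adaptive Algorithms

A different estimator might succeed with weaker statistical properties, or choose its constraints in light of earlier answers. We show that neither changes the tradeoff, apart from the constants in Theorem 1.

**Theorem 4.** *Let $\log n\le m\le n/2$. Put $q=2^{-20-121s}\,r$, and assume that*
$$q\ge\log n,\qquad a\le m\,\Phi(80s)/500 .$$
*No randomized algorithm that accesses $\omega$ only through at most $2^q$ adaptive $(k,a)$-queries estimates $Z$ within a factor $2^q$, with probability at least $2/3$, for every $\omega:\{0,1\}^n\to\{0,1,2\}$ whose support has between $2^m$ and $2^{2m}$ points. The same holds for $\{0,1\}$-valued $\omega$ if queries return only the optimal value.*

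The last case covers counters that enumerate solutions in a cell, since enumeration can be carried out with constraints of length one.

The proof hides a Hamming sphere behind a smaller decoy set. Large feasible sets always meet the decoy. Small ones almost never meet the sphere, because short constraints take too few values on it.

Let $w$ be the least integer with $\binom nw\ge2^{m+3q}$, and let $E$ be the set of vectors of weight $w$. The hypotheses imply $n\ge2^{20}$ and $5q\le m/2$. Hence $w\le n/4$ and
$$2^{m+3q}\le|E|\le n2^{m+3q}\le2^{5m/2}.$$
Since $|E|\ge(n/w)^w$, we have $w\log(n/w)\le5m/2$. In particular $w\le5m/4$, and so $\log(n/w)\ge\max\{2,\Lambda-2\}\ge\Lambda/2$. Combining these bounds with (1) gives
$$r/128\le w\le5r,\qquad L(w)\le5m . \tag{6}$$

**Lemma 2.** *Under the hypotheses of Theorem 4, let $Q$ be the feasible set of a $(k,a)$-system, with $|Q|=2^{n-D}$ and $D\ge m-3q$. For uniform $u\in\mathbb F_2^n$,*
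$$\Pr[(u+E)\cap Q\ne\emptyset]\le2^{-6q}.$$

*Proof.* Delete redundant constraints and write the system as $Mx+Bz=b$, with $N$ linearly independent rows. Its solution space has dimension at most $n+a-N$ and projects onto $Q$. Thus $N\le D+a$.

Define
$$\beta=2^{-20s},\quad\theta=\frac{1-\beta}2,\quad\theta'=\frac{1-\beta^2}2,\quad\gamma=1-H_2(\theta'),\quad\tau=\frac\gamma{80}.$$
Pinsker's inequality gives $\gamma\ge\beta^4/2$. Since $\theta'\le\min\{1/2,14s\}$, we also have $1-\gamma\le28s\log(2+1/s)$. The hypothesis on $a$ therefore implies
$$a(1-\gamma)\le\gamma m/8 . \tag{7}$$

Let $J$ be the set of columns of $M$ with more than $Nk/(\tau n)$ ones. There are at most $Nk$ ones in all, so $|J|\le\tau n$. Split each vector as $v=v_J+v_{\bar J}$ according to its support. Call $v$ *typical* if
$$|v_J|\le2\tau w\quad\text{and}\quad|Mv_{\bar J}|\le\theta'N .$$

**Few points of $E$ are atypical.** First let $v$ have independent Bernoulli$(w/n)$ coordinates. By Chernoff's bound, the first condition fails with probability at most $\exp(-\tau w/3)$.

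By (6) and $w\le n/4$, we have $(1-2w/n)^k\ge2^{-4kw/n}\ge\beta$. Each coordinate of $Mv_{\bar J}$ therefore equals 1 with probability at most $\theta$. Note that $\theta'=\theta(1+\beta)$. By Proposition 2, the second condition fails with probability at most $\exp(-\theta\beta^2\tau n/(4k))$.

Now substitute
$$\tau\ge2^{-80s}/160,\qquad w\ge r/128,\qquad n/k=r/s,\qquad\theta/s\ge2^{-s}/4 .$$
Both exponents are at least $2^{-16-121s}r=16q$ in absolute value. The event $|v|=w$ has probability at least $1/(n+1)$, and conditioned on it $v$ is uniform on $E$. The number of atypical points of $E$ is thus at most
$$2(n+1)2^{-16q}|E|\le n^32^{m-13q}\le2^{m-10q}.$$
Each of them has $\Pr[u+v\in Q]=2^{-D}$, so together they contribute at most $2^{-7q}$.

**Typical points have few images.** The number of possible $v_J$ is at most $(en/(2w))^{2\tau w}\le2^{2\tau L(w)}\le2^{\gamma m/8}$. The number of possible $Mv_{\bar J}$ is at most $2^{N(1-\gamma)}$.

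The event $u+v\in Q$ depends on $v$ only through $Mv$, and it has probability $2^{-D}$. Using (7) and $D\ge m/2$, the typical points contribute at most
$$2^{\gamma m/8+(D+a)(1-\gamma)-D}\le2^{-\gamma m/4}\le2^{-16q}.$$
The two contributions sum to at most $2^{-6q}$. □

*Proof of Theorem 4.* A sample of $2^m$ independent uniform points misses a given affine subspace of codimension at most $m-3q$ with probability at most $\exp(-2^{3q})\le\exp(-n^3)$. There are at most $2^{n(n+1)}$ affine subspaces. We can therefore fix a set $S_0$ of size $2^m$ that meets every one of codimension at most $m-3q$.

Let $\omega_*$ equal 2 on $S_0$ and 0 elsewhere. For $u\in\mathbb F_2^n$, let $\omega_u$ equal 2 on $S_0$, 1 on $(u+E)\setminus S_0$, and 0 elsewhere. All these supports have size between $2^m$ and $2^{2m}$. The partition function of $\omega_*$ is $2^{m+1}$, and that of $\omega_u$ is at least $2^{m+3q}$. No number is within a factor $2^q$ of both.

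Fix the random bits of the algorithm and run it on $\omega_*$. This determines at most $2^q$ queries, independently of $u$. Infeasible queries have the same answer under $\omega_u$. So do queries of codimension at most $m-3q$, because their maximizers are exactly the feasible points of $S_0$. Any other query has the same answer unless it meets $u+E$.

By Lemma 2, for uniform $u$ the two runs coincide except with probability $2^{-5q}$. An algorithm that succeeds on $\omega_*$ with probability $2/3$ therefore fails on some $\omega_u$ with probability at least $2/3-2^{-5q}>1/3$. When only values are returned, the same argument works with weight 1 on $S_0$. □

**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $3\le k\le\varepsilon_0n/\log n$, estimating $Z$ within a factor $2^{\varepsilon_0n/k}$ from $(k,a)$-queries with $a\le\varepsilon_0(n/k)\log k$ requires more than $2^{\varepsilon_0n/k}$ queries in the worst case.*

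*Proof.* Take $m=\lfloor(n/k)(\log k)/100\rfloor$. Then $(\log k)/2\le\Lambda\le7\log k$, and so $1/1400\le s\le1/50$. Hence $q=\Theta(n/k)$ and $m\,\Phi(80s)=\Theta((n/k)\log k)$. For small enough $\varepsilon_0$, Theorem 4 applies. □

Together with Theorem 2, this shows that for $k=o(n/\log n)$, constant-factor discrete integration with polynomially many queries requires exactly $\Theta((n/k)\log k)$ auxiliary variables. Sets that are known to be large need far fewer.

**Corollary 3.** *Fix $0<\alpha<1/2$. There are positive constants $c_1,c_2,c_3$ such that the following holds for large $n$ and $3\le k\le c_3\log n$. The size of every set with at least $2^{\alpha n}$ elements can be estimated within a factor 2 from polynomially many $(k,a)$-queries with $a=O(n2^{-c_1k})$, using only the returned values. This is impossible with $a\le n2^{-c_2k}$.*

*Proof.* For the upper bound, run the procedure of Theorem 3(a) with $\varepsilon=1/2$, starting at level $\lfloor\alpha n-\log(2K)\rfloor$, where $\mu_i\ge2K$. Every level used has $s=\Theta(k)$, so Theorem 1 gives the bound on $a$.

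For the lower bound, apply Theorem 4 with $m=\lceil\alpha n\rceil$. Both $q$ and $m\,\Phi(80s)/500$ are at least $n2^{-O(k)}$, and $q\ge\sqrt n$ when $c_3$ is small. □

### 6.1. Nonlinear Constraints

Consider a system $f_1(x,z)=b_1,\dots,f_N(x,z)=b_N$ of arbitrary Boolean functions, each depending on at most $k$ variables. Call it *balanced* if all $2^N$ right-hand sides have the same number of solutions $(x,z)$. Independent parity constraints are balanced. So are the gate and output equations of any circuit of fan-in less than $k$ that computes a hash function with cells of equal size.

**Proposition 4.** *For each fixed $k\ge3$ and all large $n$, Corollary 2 also holds, with a smaller absolute constant, when queries may be arbitrary balanced systems.*

*Proof.* Choose $m$ as in Corollary 2, so that $s\le1/50$ and $\gamma$ is bounded below by an absolute constant. We may assume $a\le\gamma m/8$. A balanced system has $N\le n+a\le2n$ constraints, so for fixed $k$ there are $2^{O(n\log n)}$ such systems. The set $S_0$ can therefore be chosen to meet all their feasible sets of density at least $2^{3q-m}$.

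It remains to prove Lemma 2 for a balanced system. Write $|Q|=2^{n-D}$. Counting solutions gives $N\ge D$. Define $J$ by the number of constraints in which a variable occurs. In the definition of a typical vector, replace $|Mv_{\bar J}|$ by the number of constraints that involve the support of $v_{\bar J}$. Each constraint does so with probability at most $kw/n\le5s\le\theta$. The bound on atypical points is therefore unchanged.

If $v$ is typical and $(u+v,z)$ is a solution, then $(u+v_J,z)$ violates at most $\theta'N$ constraints. By balance, the points $x$ for which some $z$ violates so few constraints have density at most $2^{a-\gamma N}$. A union bound over $v_J$ shows that typical points contribute at most $2^{\gamma m/8+a-\gamma D}\le2^{-\gamma m/4}$, as before. □

## 7. Conclusion

Adding a low-rank correction to a sparse parity matrix gives a hash family with nearly the variance bound of pairwise independent hashing, on sets of every size. With constraints of length $k$, the correction costs $O((n/k)\log k)$ auxiliary variables. For $k=o(n/\log n)$, no algorithm making polynomially many parity-constrained queries can use asymptotically fewer.

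These results concern the size and number of queries, and do not bound the time a solver needs to answer one. The constants in our proofs are large, and we have not evaluated the construction experimentally. It remains open whether unbalanced constraints, such as arbitrary clauses of width $k$, can remove the factor $\log k$.
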